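\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ci}[1]{[\![#1]\!]}
\newcommand{\st}[3]{(#1#2\,|\,#3)}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.4em}

\title{Sums, differences and the limits of separation rules\\ for perturbed Gaussian covariance matrices}
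\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent When entries of a Gaussian covariance matrix are changed by independent amounts, some conditional independences hold whatever the amounts. For matrices faithful to an ancestral graph, Leonelli (2026) showed that these are forced by the rank of an unchanged submatrix and can be read from the graph. We determine how far this extends. For an arbitrary positive definite matrix there is exactly one further mechanism: the rank condition may appear only after some changed pairs of variables are replaced by a weighted sum and difference. This gives a separation rule with no faithfulness assumption, in a graph built for each statement. It follows from a block diagonalization theorem for definite pencils whose directions have at most one eigenvalue of each sign. Examples show that a rank explanation can fail to exist if amounts are shared by two variances, if the minor is not almost-principal, or if the matrix is indefinite. We also prove a lower bound. On $n$ variables there are $2^{\Omega(n^3)}$ matrices with the same conditional independence structure whose structures become pairwise different after a generic change of one covariance. The order $n^3$ is optimal, and it excludes any general rule based on a single graph on the variables.
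\end{abstract}

\section{Introduction}

A sensitivity analysis of a Gaussian model adds amounts to selected variances and covariances and asks which conclusions remain valid. A conditional independence is the vanishing of an almost-principal minor of the covariance matrix $\Sigma$ \citep{drton2009}. It therefore survives the analysis when a certain determinant is the zero polynomial in the amounts added. The obvious reason for this is an unchanged submatrix whose rank is too small for the determinant to be non-zero. If each amount occupies a single entry, the theory of mixed matrices shows that there is no other reason \citep{murota2000}. A covariance occupies two entries, however, and their contributions can cancel.

\citet{leonelli2026} proved that no cancellation takes place when $\Sigma$ is faithful to an ancestral graph, and he described the surviving relations by separation in that graph. Without a graph his rule treats one covariance at a time. It needs the conditional independence structure to satisfy a condition called cancellation-freeness, initially and again before each further change. He lists the remaining matrices as the first limitation of his results. They include the covariance matrices of the simplest model of supply and demand (Example~\ref{ex:market}).

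The underlying question in matrix theory is whether an entry of the inverse of a symmetric pencil can vanish identically when the pencil is not block diagonal in any basis. When the parameters are the diagonal entries, it cannot \citep{hartfiel1984}, and the factors of the determinant correspond to the blocks \citep{alahmadieh2023}. For general pencils such inferences fail. \citet{kippenhahn1951} conjectured that a repeated factor in the determinant of a Hermitian pencil forces a block decomposition, and \citet{laffey1983} disproved this. A version of the conjecture holds when matrices are substituted for the parameters \citep{klep2017}, and the scalar problem was recently revisited by \citet{stessin2026}. A sensitivity analysis has scalar parameters and coefficients of rank two, so it is covered neither by the diagonal case nor by matrix substitution.

This paper first extends the results of \citet{leonelli2026} to all positive definite matrices. The key property of a change of one variance or covariance is that its direction has at most one positive and one negative eigenvalue. For definite pencils with such directions, a vanishing entry of the inverse always comes from a block decomposition, and so does a factorization of the determinant (Theorem~\ref{thm:pencil}). It follows that all cancellations have one form. Some disjoint changed pairs are replaced by a weighted sum and difference, after which the rank of an unchanged submatrix forces the relation. Survival is then decided by separation in an explicit graph (Theorem~\ref{thm:rule}). Cancellation also never arises only from the interaction of several changes, so cancellation-freeness has to be assumed of the initial structure alone (Theorem~\ref{thm:local}).

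We then show where improvement stops. The graph in our rule depends on the statement and on the entries of $\Sigma$, and dependence of this kind is unavoidable. Even when the initial structure is known, predicting the effect of one covariance can require $\Omega(n^3)$ further bits (Theorem~\ref{thm:lower}). Up to a constant, this is as many as describe an arbitrary Gaussian structure \citep{boege2020}. Three examples on at most eight variables show that the rank explanation needs each of its hypotheses (Theorem~\ref{thm:sharp}). Appendix~\ref{app:proofs} contains the proofs.

\section{Setting and definitions}\label{sec:setting}

\subsection{Statements and perturbations}

The notation follows \citet{leonelli2026}. Let $Y$ be a Gaussian vector indexed by $[n]=\{1,\dots,n\}$, whose covariance matrix $\Sigma$ lies in the positive definite cone $\PD_n$. The statement $s=\st{i}{j}{C}$ says that $Y_i$ and $Y_j$ are independent given $Y_C$. It holds exactly when $a_s(\Sigma)=\det\Sigma_{iC,jC}$ is zero, where $iC=\{i\}\cup C$. The set $\ci{\Sigma}$ of statements that hold is the \emph{structure} of $\Sigma$. Partial covariances are written $\sigma_{ij\cdot C}$, and $e_1,\dots,e_n$ are the unit vectors.

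We use three standard facts \citep{lauritzen1996,drton2009}. For disjoint sets, $A\indep B\,|\,D$ holds exactly when $\Sigma_{A\cup D,B\cup D}$ has rank $|D|$. This relation implies $\st{a}{b}{C}$ whenever $a\in A$, $b\in B$ and $D\subseteq C\subseteq (A\cup B\cup D)\setminus\{a,b\}$. Finally, a principal submatrix of an inverse covariance matrix is the inverse covariance matrix of its variables given all the others.

A \emph{position} $p$ is a singleton $\{k\}$ or a pair $\{k,l\}$, with direction $E_p=e_ke_k^\top$ or $E_p=e_ke_l^\top+e_le_k^\top$ respectively. A set $P$ of positions defines the perturbation
\[
\Sigma(\tau)=\Sigma+\sum_{p\in P}\tau_pE_p ,
\]
whose \emph{sizes} $\tau_p$ vary independently. We write $V(P)$ for the union of the positions of $P$.

\begin{definition}
A statement $s$ \emph{survives} $P$ if $a_s(\Sigma(\tau))=0$ for all $\tau$. The set of these statements is denoted by $\ci{\Sigma}_P$.
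\end{definition}

Each other statement holds only on a proper algebraic set of sizes. Hence $\ci{\Sigma}_P$ is the structure of $\Sigma(\tau)$ for generic $\tau$ with $\Sigma(\tau)\in\PD_n$. For $s=\st{i}{j}{C}$ put $U=\{i,j\}\cup C$. Only the set $P_s$ of positions contained in $U$ affects $s$.

\subsection{Rank conditions and cancellation}

\begin{definition}\label{def:plain}
A \emph{plain splitting} of $s$ for $P$ is a partition $U=A\cup B\cup D$ with $i\in A$ and $j\in B$, such that $A\indep B\,|\,D$ holds for $\Sigma$ and every position of $P_s$ lies inside $A$ or inside $B$.
\end{definition}

The submatrix $\Sigma_{A\cup D,B\cup D}$ of a plain splitting has no changed entry, so $s$ survives. Whether a plain splitting exists depends only on $\ci{\Sigma}$. When $\Sigma$ is faithful to an ancestral graph and $P$ consists of pairs, every surviving statement has one \citep[Theorem~14 and its proof]{leonelli2026}.

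A more liberal notion allows row and column operations. A square matrix $X(\tau)$ of order $d$ has a \emph{large zero block} if there are constant invertible matrices $L$ and $L'$ such that a fixed $r\times c$ submatrix of $LX(\tau)L'$, with $r+c>d$, vanishes for all $\tau$. This forces $\det X(\tau)=0$. An unchanged $r\times c$ submatrix of rank less than $r+c-d$ produces such a block by row operations.

Cancellation already occurs for one covariance. Let $C=D\cup\{k,l\}$ with $k,l\notin D$, and let both $\st{i}{j}{D}$ and $\st{i}{j}{C}$ hold. Then \citep[Proposition~4]{leonelli2026}
\begin{equation}\label{eq:one}
a_{ij|C}(\Sigma+\tau E_{\{k,l\}})=\tau\,\det\Sigma_D\,\bigl(\sigma_{ik\cdot D}\,\sigma_{jl\cdot D}+\sigma_{il\cdot D}\,\sigma_{jk\cdot D}\bigr).
\end{equation}
The structure is \emph{cancellation-free} for $\{k,l\}$ if, in every such situation, at least one of these four partial covariances is zero \citep[Definition~5]{leonelli2026}.

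\begin{example}\label{ex:market}
Consider a feedback model of the kind studied by \citet{spirtes1995}. A quantity $Y_3$ and a price $Y_4$ solve the demand and supply equations
\[
Y_3+\beta Y_4=Y_1+\varepsilon_3,\qquad Y_3-Y_4=Y_2+\varepsilon_4 ,
\]
where $Y_1,Y_2,\varepsilon_3,\varepsilon_4$ are independent with variances $1,1,1,3$. For every $\beta\geq1$ the structure is $\{\st{1}{2}{\emptyset},\st{1}{2}{34}\}$. If $\tau$ is added to $\sigma_{34}$, the minor of $\st{1}{2}{34}$ becomes $\tau(\beta-1)/(\beta+1)^2$ by \eqref{eq:one}. The statement thus survives exactly when $\beta=1$. It has no plain splitting, since otherwise it would survive for every $\beta\geq1$.
\end{example}

\section{Survival in an arbitrary covariance matrix}\label{sec:main}

\subsection{Definite pencils}

Call a real symmetric matrix \emph{elementary} if it has at most one positive and at most one negative eigenvalue, counted with multiplicity. Every $E_p$ is elementary. A decomposition $\R^n=V\oplus W$ \emph{reduces} a symmetric matrix $X$ if $X=Q\diag(X',X'')Q^\top$, where the columns of $Q$ are a basis of $V$ followed by a basis of $W$, and the two blocks have the corresponding orders. A positive definite $\Sigma$ is reduced exactly when $V$ and $W$ are orthogonal for the inner product given by $\Sigma^{-1}$.

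\begin{theorem}\label{thm:pencil}
Let $\Sigma\in\PD_n$, let $X_1,\dots,X_m$ be elementary and put $\Sigma(\tau)=\Sigma+\sum_p\tau_pX_p$.
\begin{enumerate}
\item For $u,v\in\R^n$, the function $u^\top\Sigma(\tau)^{-1}v$ vanishes identically if and only if some decomposition with $u\in V$ and $v\in W$ reduces all of $\Sigma,X_1,\dots,X_m$.
\item If $\det\Sigma(\tau)$ is a product of two non-constant real polynomials, then some decomposition with $V\neq0$ and $W\neq0$ reduces all of $\Sigma,X_1,\dots,X_m$.
\end{enumerate}
\end{theorem}

The proof adds one direction at a time. It repeats the one-covariance computation of \citet{leonelli2026}, now over the field of rational functions in the earlier sizes. The two products in \eqref{eq:one} can cancel only if a ratio of two determinants is a square in this field. The hypothesis on eigenvalues makes both determinants square-free, so the ratio is constant. Its square root supplies a change of basis that works for all sizes at once.

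\subsection{A separation rule}

Adding $\tau$ to $\sigma_{kl}$ raises the variance of $Y_k+cY_l$ by $2c\tau$ and lowers that of $Y_k-cY_l$ by the same amount. It leaves their covariance as it was. The two combinations can therefore lie on opposite sides of a conditional independence.

\begin{definition}\label{def:split}
A \emph{splitting} of $s$ for $P$ consists of a set $M\subseteq P_s$ of disjoint pairs, a partition $U=A\cup B\cup D\cup V(M)$ with $i\in A$ and $j\in B$, and a constant $c_p\neq0$ for each $p=\{k,l\}\in M$. Every position of $P_s\setminus M$ must lie inside $A$ or inside $B$, and the variables $Y_p^\pm=Y_k\pm c_pY_l$ must satisfy, under $\Sigma$,
\begin{equation}\label{eq:split}
\bigl(Y_A,\ (Y_p^+)_{p\in M}\bigr)\ \indep\ \bigl(Y_B,\ (Y_p^-)_{p\in M}\bigr)\ \big|\ Y_D .
\end{equation}
\end{definition}

Plain splittings are those with $M=\emptyset$. No search is needed to find a splitting. Let $K=(\kappa_{ab})$ be the inverse of the principal submatrix $\Sigma_U$. A pair of $P_s$ is \emph{isolated} if it lies in $C$ and meets no other position of $P_s$. We define a graph $H_s$ whose nodes are vectors. Each isolated pair $p=\{k,l\}$ contributes the two nodes
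\[
w_p^\pm=\frac{e_k}{\sqrt{\kappa_{kk}}}\pm\frac{e_l}{\sqrt{\kappa_{ll}}},
\]
and each remaining index $a\in\{i,j\}\cup V(P_s)$ contributes the node $e_a$. Two distinct nodes $x$ and $y$ are adjacent if $x^\top Ky\neq0$, or if they are $e_k$ and $e_l$ with $\{k,l\}\in P_s$. The two nodes of an isolated pair are never adjacent.

\begin{theorem}\label{thm:rule}
For every $\Sigma\in\PD_n$, every set $P$ of positions and every statement $s=\st{i}{j}{C}$, the following are equivalent.
\begin{enumerate}
\item The statement $s$ survives $P$.
\item No path of $H_s$ joins $e_i$ to $e_j$.
\item The statement $s$ has a splitting for $P$.
\item The submatrix $\Sigma(\tau)_{iC,jC}$ has a large zero block.
\end{enumerate}
The splitting can be chosen so that every pair of $M$ is isolated.
\end{theorem}

Survival is thus decided by one matrix inversion and one graph search. The last claim shows that cancellation needs an isolated pair. For instance, if every changed covariance is accompanied by one of its two variances, plain splittings account for all surviving statements of every positive definite matrix.

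\begin{example}\label{ex:marketgraph}
In Example~\ref{ex:market} take $s=\st{1}{2}{34}$, for which the pair $p=\{3,4\}$ is isolated. Here
\[
3K=\begin{pmatrix}6&0&-3&-3\beta\\0&4&-1&1\\-3&-1&4&3\beta-1\\-3\beta&1&3\beta-1&3\beta^2+1\end{pmatrix}.
\]
For $\beta>1$ the graph $H_s$ is the cycle through $e_1$, $w_p^+$, $e_2$ and $w_p^-$, so the statement is lost. For $\beta=1$ its components are $\{e_1,w_p^+\}$ and $\{e_2,w_p^-\}$. They give the splitting $(Y_1,Y_3+Y_4)\indep(Y_2,Y_3-Y_4)$, which separates demand from supply.
\end{example}

\begin{example}\label{ex:walks}
Let $S_0,\dots,S_m$ and $T_0,\dots,T_m$ be the partial sums of two independent sequences of independent standard normal variables. Observe $Y_i=S_0$, $Y_j=T_0$ and the $m$ pairs $(S_r+T_r,S_r-T_r)$ with $r\geq1$. Let $P$ consist of these pairs and let $s$ condition on all of them. The graph $H_s$ is the union of two disjoint paths, one for each sequence, so $s$ survives. Every pair has one node on each path. If one of the $2m$ variances is changed too, its pair is no longer isolated, the graph becomes connected and $s$ is lost.
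\end{example}

\subsection{Cancellation-free structures}

A splitting can involve many pairs at once, as in Example~\ref{ex:walks}. The next result shows that its presence can still be detected with a single covariance, possibly on another statement.

\begin{theorem}\label{thm:local}
Let $\Sigma\in\PD_n$ and let $P$ be a set of positions. Suppose that some statement survives $P$ and has no plain splitting for $P$. Then there is a pair $p\in P$ such that $\ci{\Sigma}$ is not cancellation-free for $p$, and such that some statement survives $\{p\}$ with no plain splitting for $\{p\}$.

Consequently, if $\ci{\Sigma}$ is cancellation-free for every pair of $P$, then $\ci{\Sigma}_P$ is the set of statements with a plain splitting for $P$, and it is determined by $\ci{\Sigma}$.
\end{theorem}

This extends Proposition~7 of \citet{leonelli2026} from one covariance to any set of variances and covariances. No graph is required, and nothing is assumed about the structures met when the entries are changed one after the other.

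\section{Limits of the extension}\label{sec:limits}

\subsection{A lower bound for one covariance}

In Example~\ref{ex:market} the structure leaves one bit undecided, namely whether $\beta=1$. One could hope that in general a short list of such bits, or a graph with additional kinds of edges, would determine the perturbed structure. This is not so.

\begin{theorem}\label{thm:lower}
Let $n\geq10$ and $h=\lfloor(n-4)/6\rfloor$. There are a pair $p$ and $2^{h^3}$ matrices $\Sigma\in\PD_n$ that all have the same structure $\ci{\Sigma}$, while the sets $\ci{\Sigma}_{\{p\}}$ are pairwise different.
\end{theorem}

Suppose that a rule computes $\ci{\Sigma}_{\{p\}}$ for every $\Sigma$ from $\ci{\Sigma}$ and a summary of $\Sigma$. The summary must then take at least $2^{h^3}$ values. A bounded number of mixed graphs with $O(n)$ vertices take only $2^{O(n^2)}$ values, so they cannot suffice, however they are read. In the other direction, each set $\ci{\Sigma}_P$ is the structure of a positive definite matrix. There are only $2^{O(n^3)}$ such structures, as \citet[Remark~3.11]{boege2020} deduce from a bound of \citet{nelson2018}. The order of the exponent in Theorem~\ref{thm:lower} is therefore optimal.

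The matrices are covariance matrices of the real and imaginary parts of complex Gaussian vectors. Survival depends on the arguments of complex partial covariances, and these can be moved slightly with no effect on the structure.

\subsection{Three counterexamples}

Theorem~\ref{thm:rule} explains an identically vanishing minor by a large zero block under three hypotheses. The entries have separate sizes, the minor is almost-principal and the matrix is positive definite. Each of them is needed, already with two sizes.

\begin{theorem}\label{thm:sharp}
In each of the following settings there is a square submatrix of the perturbed matrix that is singular for all $\tau=(\tau_1,\tau_2)$ and has no large zero block.
\begin{enumerate}
\item The matrix lies in $\PD_6$, each size is added to two variances, and the submatrix is almost-principal. The conclusion of Theorem~\ref{thm:pencil}(a) also fails for this pencil.
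\item The matrix lies in $\PD_8$, each size is added to one covariance, and the sets of rows and columns of the submatrix differ in two indices.
\item The matrix is symmetric, invertible and indefinite of order $6$, each size is added to one off-diagonal position, and the submatrix is almost-principal.
\end{enumerate}
\end{theorem}

The directions in (a) have two positive eigenvalues and no negative one, and their signs can be reversed. Neither bound in the definition of an elementary matrix can therefore be raised in Theorem~\ref{thm:pencil}(a). The minor in (b) is a multiple of a tetrad of partial covariances, so the rank explanation stops at the first constraint beyond conditional independence.

\section{Discussion}

The results of \citet{leonelli2026} contain two principles: a surviving relation is forced by a rank condition, and the surviving relations can be read from one graph. They behave differently outside graphical models. The first holds for every positive definite matrix and separately changed entries, once sums and differences of isolated pairs are admitted. The second fails in general. In the worst case, knowing the initial structure reduces the information needed to describe the perturbed one by at most a constant factor.

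Some questions are left open. The rule of Theorem~\ref{thm:rule} tests exact zeros, and it gives no bound on the partial correlation of a lost relation when the edges of $H_s$ are weak. The best constant in the exponent of Theorem~\ref{thm:lower} is not determined. Finally, Theorem~\ref{thm:sharp} exhibits new mechanisms for shared sizes and for tetrads, but it does not classify them.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:pencil}}

For an invertible $G$, replace each matrix $X$ by $GXG^\top$ and each vector $x$ by $Gx$. This congruence preserves elementary matrices, reducing decompositions and the functions $u^\top\Sigma(\tau)^{-1}v$. It multiplies $f(\tau)=\det\Sigma(\tau)$ by a constant. A non-zero real polynomial is square-free if it is not divisible by the square of a non-constant one.

\begin{lemma}\label{lem:squarefree}
Under the hypotheses of Theorem~\ref{thm:pencil}, let $x,y\in\R^n$ be non-zero. If a real rational function $\gamma(\tau)$ satisfies $x^\top\Sigma(\tau)^{-1}x=\gamma^2\,y^\top\Sigma(\tau)^{-1}y$, then $\gamma$ is a non-zero constant.
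\end{lemma}

\begin{proof}
We first show that $f$ is square-free. Suppose that $g^2$ divides $f$ and that $\tau_p$ occurs in $g$. Fix the other sizes at small real values for which the leading coefficient of $g$ in $\tau_p$ is non-zero and $\Sigma_0=\Sigma+\sum_{q\neq p}\tau_qX_q$ is positive definite. The matrix $\Sigma_0^{-1/2}X_p\Sigma_0^{-1/2}$ is elementary, so
\[
\det(\Sigma_0+\tau_pX_p)=\det\Sigma_0\,(1+\lambda\tau_p)(1-\mu\tau_p)\qquad\text{with }\lambda,\mu\geq0 .
\]
This polynomial has no repeated root, which is a contradiction.

The product $f\cdot x^\top\Sigma(\tau)^{-1}x$ is also a square-free polynomial. Indeed, after a congruence $x=e_1$, and the product is the determinant of $\Sigma(\tau)$ without its first row and column. Principal submatrices of elementary matrices are elementary by interlacing, so the first part applies. The same holds for $y$. Thus $\gamma^2$ is a ratio of square-free polynomials, and every irreducible polynomial occurs in it with exponent $-1$, $0$ or $1$. These exponents are even, so they all vanish.
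\end{proof}

By a congruence we may assume $\Sigma=I$. The reducing decompositions are then those of the form $V\oplus V^\perp$, with $V$ invariant under every $X_p$.

(a) A decomposition that reduces all the coefficients reduces $\Sigma(\tau)$, which gives sufficiency. For necessity we find an invariant subspace $V$ with $u\in V$ and $v\perp V$, by induction on $m$. For $m=0$ take the span of $u$.

Let $m\geq1$ and $X=X_m$. Let $R$ be the inverse of $\Sigma(\tau)$ at $\tau_m=0$, a matrix over the field $\mathbb F=\R(\tau_1,\dots,\tau_{m-1})$, and put $\ip{x}{y}=x^\top Ry$. For $x\in\R^n$ let $L(x)$ be the smallest subspace of $\R^n$ that contains $x$ and is invariant under $X_1,\dots,X_{m-1}$. The induction hypothesis gives, for all $x,y\in\R^n$,
\begin{equation}\label{eq:induction}
\ip{x}{y}=0\quad\Longrightarrow\quad y\perp L(x).
\end{equation}
In the expansion $\Sigma(\tau)^{-1}=R-\tau_mRXR+\tau_m^2RXRXR-\cdots$, the first three terms yield
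\begin{equation}\label{eq:three}
\ip{u}{v}=0,\qquad u^\top RXRv=0,\qquad u^\top RXRXRv=0 .
\end{equation}

\emph{Case 1: $XRu=0$ or $XRv=0$.} If $XRu=0$, then $\ip{u}{w}=0$ for each column $w$ of $X$. By \eqref{eq:induction} the subspace $L(u)$ is orthogonal to these columns and to $v$. Hence $X$ vanishes on it, and $V=L(u)$ works. If $XRv=0$, the same argument gives $V=L(v)^\perp$. By the second equation of \eqref{eq:three}, this case covers every $X$ of rank at most one.

\emph{Case 2: $XRu\neq0$ and $XRv\neq0$.} Now $X$ has one eigenvalue of each sign, so $X=xy^\top+yx^\top$ for linearly independent $x,y\in\R^n$. Put $a=\ip{u}{x}$, $b=\ip{u}{y}$, $c=\ip{v}{x}$ and $d=\ip{v}{y}$. Then $XRu=bx+ay$ and $XRv=dx+cy$, so neither $(a,b)$ nor $(c,d)$ is zero. The last two equations of \eqref{eq:three} read
\[
ad+bc=0,\qquad bd\,\ip{x}{x}+(ad+bc)\ip{x}{y}+ac\,\ip{y}{y}=0 .
\]
The first gives $(c,d)=\rho\,(a,-b)$ with $0\neq\rho\in\mathbb F$. The second then becomes $b^2\ip{x}{x}=a^2\ip{y}{y}$. The functions $\ip{x}{x}$ and $\ip{y}{y}$ are positive at the origin, so both $a$ and $b$ are non-zero. Lemma~\ref{lem:squarefree}, applied to the first $m-1$ directions, shows that $\gamma=a/b$ is a real constant.

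The vectors $w_\pm=x\pm\gamma y$ therefore lie in $\R^n$. They satisfy
\[
\ip{u}{w_-}=a-\gamma b=0,\qquad \ip{w_+}{v}=\rho\,(a-\gamma b)=0,\qquad \ip{w_+}{w_-}=\ip{x}{x}-\gamma^2\ip{y}{y}=0 .
\]
Together with $\ip{u}{v}=0$ and \eqref{eq:induction}, this shows that $V=L(u)+L(w_+)$ is orthogonal to $v$ and to $w_-$. This subspace is invariant under $X_1,\dots,X_{m-1}$. Since
\begin{equation}\label{eq:diff}
2\gamma X=w_+w_+^\top-w_-w_-^\top ,
\end{equation}
the matrix $X$ maps $V$ into the span of $w_+$, which lies in $V$. This completes the induction.

(b) Let $f=g_1g_2$ with non-constant factors. Suppose first that some size, say $\tau_m$, occurs in both. The degree of $f$ in $\tau_m$ is at most the rank of $X_m$. Hence $X_m=xy^\top+yx^\top$ has rank two, and each factor has degree one in $\tau_m$. In the notation of (a), the polynomial
\[
\det(I+\tau_mRX_m)=(1+\tau_m\ip{x}{y})^2-\tau_m^2\ip{x}{x}\ip{y}{y}
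\]
thus has a root in $\mathbb F$, which is not zero. So $\ip{x}{x}\ip{y}{y}$ is a square in $\mathbb F$, and Lemma~\ref{lem:squarefree} gives $\ip{x}{x}=\gamma^2\ip{y}{y}$ for a real $\gamma\neq0$. Then $\ip{w_+}{w_-}=0$. By \eqref{eq:induction} and \eqref{eq:diff}, the non-zero subspace $L(w_+)$ is invariant under all the $X_p$. It is proper because it is orthogonal to $w_-\neq0$.

Suppose now that no size occurs in both factors. Let $\tau_p$ occur in $g_1$ and $\tau_q$ in $g_2$. The Taylor series of $\log f=\log|g_1|+\log|g_2|$ at the origin has no term in $\tau_p^2\tau_q^2$. In the series of $\log f=\tr\log\Sigma(\tau)$ this term has the coefficient
\[
-\tr(ZZ^\top)-\tfrac12\tr(Z^2),\qquad Z=X_pX_q .
\]
As $|\tr(Z^2)|\leq\tr(ZZ^\top)$, we obtain $X_pX_q=0$. The size of every non-zero direction occurs in $f$, hence in one of the factors. The sum of the column spaces of the directions belonging to $g_1$ is therefore invariant. It is non-zero, and it is proper because it is orthogonal to the columns of $X_q$.\qed

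\subsection{Proof of Theorem~\ref{thm:rule}}

\emph{From (a) to (b).} The minor $a_s$ is, up to sign, the cofactor of the entry $(i,j)$ of the principal submatrix on $U$. Hence $e_i^\top(\Sigma(\tau)_U)^{-1}e_j$ vanishes identically. Theorem~\ref{thm:pencil}(a) gives a decomposition $\R^U=V\oplus W$, orthogonal for $K$, with $e_i\in V$ and $e_j\in W$, that reduces $E_p$ for every $p\in P_s$. Call $p$ \emph{whole} if the column space of $E_p$ lies in $V$ or in $W$. Singletons are whole, since their directions have rank one.

Let $p=\{k,l\}$ not be whole. Then $E_p=\lambda xx^\top+\mu yy^\top$ with $\lambda\mu\neq0$, where $x\in V$ and $y\in W$ form a basis of the span of $e_k$ and $e_l$. The zero diagonal of $E_p$ gives
\[
\lambda x_k^2+\mu y_k^2=0,\qquad \lambda x_l^2+\mu y_l^2=0 .
\]
Since $x$ and $y$ are independent, none of these four coordinates vanishes, and $x_l/x_k=-y_l/y_k$. After rescaling, $x=e_k+\gamma e_l$ and $y=e_k-\gamma e_l$ with $\gamma\neq0$.

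The components of $e_k$ and $e_l$ in $V$ are now $x/2$ and $x/(2\gamma)$, and both have support exactly $p$. Two different positions that are not whole are therefore disjoint. If $a$ is $i$ or $j$, or lies in a whole position, the component of $e_a$ in $V$ is $e_a$ or zero, so $a\notin p$. Hence $p$ is isolated. Moreover $0=x^\top Ky=\kappa_{kk}-\gamma^2\kappa_{ll}$, so $x$ and $y$ are multiples of the two nodes $w_p^\pm$.

It follows that every node of $H_s$ lies in $V$ or in $W$. No edge joins the two sides, because they are orthogonal for $K$ and every pair that is not isolated is whole. This proves (b).

\emph{From (b) to (c).} Let $\mathcal C$ be the component of $e_i$ and let $D=C\setminus V(P_s)$. Let $M$ consist of the isolated pairs with exactly one node in $\mathcal C$. Let $A$ consist of the indices $a$ with $e_a\in\mathcal C$ and the indices of the isolated pairs with both nodes in $\mathcal C$. The remaining indices of $U$ form $B$. Every position of $P_s\setminus M$ lies inside $A$ or inside $B$.

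The nodes are a basis of $\R^{U\setminus D}$, and $K_{U\setminus D}$ is the inverse covariance matrix of $Y_{U\setminus D}$ given $Y_D$. Its quadratic form has no term that couples a node of $\mathcal C$ with a node outside $\mathcal C$. The coordinates of $Y_{U\setminus D}$ along these two sets of nodes are thus independent given $Y_D$. The coordinate along $e_a$ is $Y_a$, and that along $w_p^\pm$ is $(\sqrt{\kappa_{kk}}\,Y_k\pm\sqrt{\kappa_{ll}}\,Y_l)/2$. This is \eqref{eq:split} with $c_p=\pm\sqrt{\kappa_{ll}/\kappa_{kk}}$, the sign being that of the node in $\mathcal C$. All pairs of $M$ are isolated.

\emph{From (c) to (d).} Write $Z^+$ and $Z^-$ for the two sides of \eqref{eq:split}. The vector $(Z^+,Z^-,Y_D)$ is an invertible linear image of $Y_U$. In these coordinates a change at $p\in M$ affects only the variances of $Y_p^+$ and $Y_p^-$, and any other change affects only entries inside $A$ or inside $B$. The covariances between $(Z^+,Y_D)$ and $(Z^-,Y_D)$ do not depend on $\tau$.

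Let $\tilde Z^+$ be the residual of the regression of $Z^+$ on $Y_D$ under $\Sigma$. By \eqref{eq:split} its covariances with $(Z^-,Y_D)$ vanish, and they remain zero for all $\tau$. The components of $\tilde Z^+$ are linearly independent combinations of $Y_{iC}$, and those of $(Z^-,Y_D)$ are linearly independent combinations of $Y_{jC}$. Their total number is $|U|=|C|+2$, which exceeds the order of $\Sigma_{iC,jC}$. Completing both families to bases gives a large zero block.

Finally, (d) implies (a) because a matrix with a large zero block is singular.\qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $s$ survive $P$ with no plain splitting, and take a splitting from Theorem~\ref{thm:rule}. Put $x_a=e_a$ for $a\in A$ and $y_b=e_b$ for $b\in B$. For $p=\{k,l\}\in M$ put $x_p=e_k+e_l/c_p$ and $y_p=e_k-e_l/c_p$. These vectors form a basis of $\R^{U\setminus D}$, and the coordinates of $Y_{U\setminus D}$ along $x_p$ and $y_p$ are $Y_p^+/2$ and $Y_p^-/2$. By \eqref{eq:split}, every $x_z$ is orthogonal for $K$ to every $y_{z'}$.

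Define a graph $\Gamma$ on $A\cup B\cup M$. Two elements of $A\cup M$ are joined by a red edge if $x_z^\top Kx_{z'}\neq0$, and two elements of $B\cup M$ by a blue edge if $y_z^\top Ky_{z'}\neq0$. An edge may have both colours.

\emph{Step 1. Some path of $\Gamma$ joins $A$ to $B$.} Otherwise add to $A$ the indices of the pairs connected to $A$, and add to $B$ those of the other pairs of $M$. The resulting sets satisfy $K_{A',B'}=0$, so $A'\indep B'\,|\,D$. This is a plain splitting, contrary to the assumption.

\emph{Step 2. Choice of a subpath.} Take a shortest path from $A$ to $B$. It has no chords and its interior lies in $M$. Its first edge is only red and its last edge is only blue. Consider its first edge that is only blue, and the last edge before it that is only red. They bound a subpath $z_0,z_1,\dots,z_{r+1}$ with $r\geq1$, in which $z_0z_1$ is only red, $z_rz_{r+1}$ is only blue and all other edges have both colours.

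Let $a=z_0$ if $z_0\in A$, and otherwise let $a$ be an index of the pair $z_0$. Choose $b$ from $z_{r+1}$ in the same way. Then $e_a$ is either $x_{z_0}$ or a combination of $x_{z_0}$ and $y_{z_0}$ with non-zero coefficients. Likewise $e_b$ is either $y_{z_{r+1}}$ or such a combination of $x_{z_{r+1}}$ and $y_{z_{r+1}}$. Put $N=\{a,b\}\cup z_1\cup\dots\cup z_r$ and $D'=U\setminus N$.

\emph{Step 3. Two independent chains.} The inverse covariance matrix of $Y_N$ given $Y_{D'}$ is $K_N$. Consider its quadratic form in the basis
\[
e_a,\ x_{z_1},\dots,x_{z_r};\qquad y_{z_1},\dots,y_{z_r},\ e_b .
\]
By the colours of the edges and the absence of chords, its matrix is a direct sum of two tridiagonal blocks, with all entries next to the diagonal non-zero. The inverse of such a positive definite block has no zero entry. Indeed, each cofactor is, up to sign, a product of entries next to the diagonal and of two principal minors.

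Let $p=z_1=\{k,l\}$. We conclude that $(Y_a,Y_p^+)\indep(Y_b,Y_p^-)\,|\,Y_{D'}$, and that the two variables on each side are correlated given $Y_{D'}$. Hence $\st{a}{b}{D'}$ holds, and $t=\st{a}{b}{D'\cup p}$ has a splitting for $\{p\}$, so it survives $\{p\}$. Both $Y_k$ and $Y_l$ are combinations of $Y_p^+$ and $Y_p^-$ with non-zero coefficients. Therefore $\sigma_{ak\cdot D'}$, $\sigma_{al\cdot D'}$, $\sigma_{bk\cdot D'}$ and $\sigma_{bl\cdot D'}$ are all non-zero, and $\ci{\Sigma}$ is not cancellation-free for $p$. A plain splitting of $t$ would put $k$ on the side opposite to $a$ or to $b$. It would imply $\st{a}{k}{D'}$ or $\st{b}{k}{D'}$, so none exists.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to treat $n=6h+4$, since further variables can be taken independent of everything else. We use $3h+2$ \emph{sites}: two special sites $0$ and $1$, \emph{base} sites $b_1,\dots,b_{2h}$, and $h$ \emph{selector} sites. Each site $a$ carries two indices $a'$ and $a''$, and $\tilde F$ is the set of indices of a set $F$ of sites. The changed pair is $p=\{1',1''\}$.

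For a complex matrix $H$ indexed by the sites, let $\Phi(H)$ be the real matrix obtained by the substitution
\[
z\ \longmapsto\ \begin{pmatrix}\re z&-\im z\\ \im z&\re z\end{pmatrix}
\]
in each entry. The map $\Phi$ respects sums, products and adjoints. It therefore respects inverses and Schur complements, and it maps Hermitian positive definite matrices into $\PD_n$. A Schur complement of a Hermitian matrix has a real diagonal. For positive definite $H$, the matrix $\Phi(H)$ thus satisfies every statement of
\[
\mathcal J=\bigl\{\st{a'}{a''}{\tilde F}:\ a\text{ is a site and }F\text{ is a set of sites with }a\notin F\bigr\}.
\]

Choose angles with $\theta_0-\theta_1=\pi/4$ and $\theta_a-\theta_b\notin(\pi/2)\mathbb Z$ for $a\neq b$, and let $\Theta=\diag(e^{\iu\theta_a})$. Our matrices have the form
\[
\Sigma_{R,\xi}=\Phi\bigl(\Theta(R+\iu S)\Theta^*\bigr),
\]
where $R$ is real and positive definite and $S$ is real and skew-symmetric. The matrix $S$ is given by a vector $\xi_q\in\R^{2h}$ for each selector $q$. Its entries are $S_{bq}=-S_{qb}=\xi_{q,b}$ for base sites $b$, and zero elsewhere. Below, generic $R$ means outside the zeros of finitely many non-zero polynomials in its entries.

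\emph{Step 1. For generic $R$ and all small $\xi$, the structure of $\Sigma_{R,\xi}$ is $\mathcal J$.} Let $t=\st{x}{y}{C}\notin\mathcal J$. We show that $a_t(\Sigma_{R,0})$ is a non-zero polynomial in $R$. For two sites $a\neq b$ and $R=I+\epsilon E_{\{a,b\}}$ we have $\Sigma_{R,0}=I+\epsilon X$. By the choice of the angles, the non-zero entries of $X$ are exactly those between an index of $a$ and an index of $b$.

If $x$ and $y$ belong to different sites, take these as $a$ and $b$. Then $a_t=\epsilon X_{xy}+O(\epsilon^2)$. If they belong to the same site $a$, then $C$ contains exactly one index $z$ of some site $b$, because $t\notin\mathcal J$. Then $a_t=-\epsilon^2X_{xz}X_{zy}$. In both cases the polynomial is non-zero. The claim follows for $\xi=0$. It extends to small $\xi$ by continuity, since the statements of $\mathcal J$ hold throughout.

\emph{Step 2. A criterion for survival.} For a set $F$ of base and selector sites put
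\[
t_F=\st{0'}{0''}{\tilde F\cup p},\qquad g_F=\det(R+\iu S)_{0F,1F}.
\]
The partial covariances between the sites $0$ and $1$ given $\tilde F$ form the block $\Phi(w)$, where $w=e^{\iu\pi/4}g_F/\det(R+\iu S)_F$. The denominator is real and positive. The bracket in \eqref{eq:one} equals $(\re w)^2-(\im w)^2=\re(w^2)$, which is a non-zero multiple of $\re g_F\cdot\im g_F$. For generic $R$ and small $\xi$ we have $\re g_F\neq0$, because $\det R_{0F,1F}\neq0$. Hence $t_F$ survives $\{p\}$ exactly when $\im g_F=0$.

\emph{Step 3. The criterion is linear.} Let $F=\{q\}\cup B$, where $q$ is a selector and $B$ is a set of base sites. The non-real entries of the submatrix that defines $g_F$ lie in the row and the column of $q$. Thus $g_F$ is a polynomial of degree at most two in $\iu\xi_q$ with real coefficients. Its imaginary part is a linear form $\ell_{q,B}(\xi_q)$, whose coefficients are polynomials in $R$.

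We evaluate these polynomials at a symmetric matrix $R^\circ$, which need not be definite. It has ones on the diagonal, between $0$ and each base site, and between $1$ and each selector. Its other entries are zero. The column of $1$ in the submatrix then has a single non-zero entry, in the row of $q$. Expanding along it gives
\[
g_F=-\det\begin{pmatrix}0&\mathbf 1^\top\\ \iu\,\xi_{q,B}&I\end{pmatrix}=\iu\sum_{b\in B}\xi_{q,b}.
\]
At $R^\circ$ the coefficient vector of $\ell_{q,B}$ is therefore the indicator vector of $B$.

\emph{Step 4. Each selector encodes $h^2$ bits.} For $N\in\{0,1\}^{h\times h}$ and $r\in[h]$ let $B_r(N)$ be the set of base sites whose indicator vector is the row $r$ of the $h\times2h$ matrix $(N\;I)$. If $N'$ differs from $N$ in row $r$, that row of $(N'\;I)$ lies outside the row space of $(N\;I)$. The $h+1$ forms
\[
\ell_{q,B_1(N)},\ \dots,\ \ell_{q,B_h(N)},\ \ell_{q,B_r(N')}
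\]
are thus linearly independent at $R^\circ$, and hence for generic $R$. Fix a positive definite $R$ that is generic for these conditions and for those of Steps 1 and 2.

For given $q$ and $N$, no choice of the last form vanishes identically on the common kernel of the first $h$. A real vector space is not a finite union of proper subspaces. The kernel therefore contains an arbitrarily small vector $\xi_q(N)$ at which every choice of the last form is non-zero.

Choose a matrix $N_q$ for each of the $h$ selectors and set $\xi_q=\xi_q(N_q)$. By Step 1 the resulting matrix has structure $\mathcal J$. By Steps 2 and 3, $N_q$ is the only $N$ for which the statements $t_{\{q\}\cup B_r(N)}$, $r\in[h]$, all survive. The $2^{h^3}$ choices thus give different sets of surviving statements.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Large zero blocks are excluded by a standard substitution argument \citep[see][]{fortin2004}. If $X_0+\tau_1X_1+\tau_2X_2$ has a large zero block, so has $X_0\otimes I+X_1\otimes T_1+X_2\otimes T_2$ for all $2\times2$ matrices $T_1$ and $T_2$, and this matrix is singular. It is enough to find one substitution that makes it invertible. We use the positive definite matrices
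\[
G_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad G_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},
\]
whose commutator $G_1G_2-G_2G_1$ is invertible.

(a) Take three sites $0,1,2$ and the map $\Phi$ of Appendix~\ref{app:lower}. Let
\[
\Omega=(\omega_{ab})=\begin{pmatrix}3&1&\iu\\1&3&1\\-\iu&1&3\end{pmatrix},\qquad K=\Phi(\Omega),\qquad \Sigma=K^{-1}.
\]
The matrix $\Omega$ is positive definite by diagonal dominance. For $r=1,2$ let $X_r=E_{\{r'\}}+E_{\{r''\}}$. Then $\Sigma+\tau_1X_1+\tau_2X_2$ is the image under $\Phi$ of a Hermitian matrix. With $C=\{1',1'',2',2''\}$, the minor of $\st{0''}{0'}{C}$ thus vanishes for small $\tau$, and hence for all $\tau$.

The entries in position $(0'',0')$ of $K$, $KX_rK$ and $KX_rKX_qK$ are the imaginary parts of $\omega_{00}$, $\omega_{0r}\omega_{r0}$ and $\omega_{0r}\omega_{rq}\omega_{q0}$. They vanish, except that the last one is $-1$ for $(r,q)=(1,2)$ and $1$ for $(r,q)=(2,1)$. Substitute $T_r=\epsilon G_r$ in the whole pencil. The block $(0'',0')$ of its inverse is
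\[
-\epsilon^2(G_1G_2-G_2G_1)+O(\epsilon^3),
\]
which is invertible for small $\epsilon\neq0$. By Jacobi's identity for complementary minors, the substituted submatrix with rows $0''C$ and columns $0'C$ is invertible.

Finally, suppose that a decomposition with $e_{0''}\in V$ and $e_{0'}\in W$ reduced $\Sigma$, $X_1$ and $X_2$. Then each $X_rK$ would map $W$ into itself, and $e_{0''}^\top KX_1KX_2Ke_{0'}$ would be zero. Its value is $-1$.

(b) Let $C=\{5,6,7,8\}$, and add $\tau_1$ to $\sigma_{56}$ and $\tau_2$ to $\sigma_{78}$. Define $\Sigma$ by $\sigma_{11}=\dots=\sigma_{44}=7$, $\sigma_{12}=\sigma_{34}=0$ and
\[
\Sigma(\tau)_{12C,34C}=\begin{pmatrix}
1&1&1&1&1&1\\
1&1&1&-1&1&-1\\
1&1&1&\tau_1&0&0\\
1&-1&\tau_1&1&0&0\\
1&1&0&0&1&\tau_2\\
-1&1&0&0&\tau_2&1
\end{pmatrix}.
\]
The Schur complement of $\Sigma_C=I$ in $\Sigma$ has diagonal entries $3$, and the other entries of each row are $0$, $-1$ and $-1$. Hence $\Sigma\in\PD_8$. Substitute scalars or matrices $T_r$ for the sizes, with $I\pm T_r$ invertible, and put $Z_r=(I-T_r)(I+T_r)^{-1}$. The vectors $(1,1)$ and $(1,-1)$ diagonalize the two changed blocks. The Schur complement of the block of $C$ in the displayed matrix is therefore
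\[
\begin{pmatrix}I-2(I+T_1)^{-1}&I-2(I+T_2)^{-1}\\ I-2(I-T_2)^{-1}&I-2(I-T_1)^{-1}\end{pmatrix}
=-\begin{pmatrix}Z_1&Z_2\\ Z_2^{-1}&Z_1^{-1}\end{pmatrix}.
\]
It is invertible exactly when $Z_1^{-1}-Z_2^{-1}Z_1^{-1}Z_2$ is, that is, when $Z_1Z_2-Z_2Z_1$ is invertible. For scalars it is singular, so the minor vanishes identically. The choice $T_r=(I-G_r)(I+G_r)^{-1}$ gives $Z_r=G_r$ and makes it invertible.

(c) Let the non-zero entries of the symmetric matrix $\Sigma$, on and above the diagonal, be
\[
\sigma_{11}=\sigma_{22}=\sigma_{13}=\sigma_{16}=\sigma_{23}=\sigma_{34}=\sigma_{45}=\sigma_{56}=1,\qquad\sigma_{26}=-1 .
\]
Let $C=\{3,4,5,6\}$, and add $\tau_1$ to $\sigma_{34}$ and $\tau_2$ to $\sigma_{56}$. Substitute $T_r$ for $\tau_r$, with $Z_r=I+T_r$ invertible. The block of $C$ is then invertible. Its inverse has the entries $0$, $-Z_1^{-1}Z_2^{-1}$, $-Z_2^{-1}Z_1^{-1}$ and $0$ in the positions $(3,3)$, $(3,6)$, $(6,3)$ and $(6,6)$. At $\tau=0$ its Schur complement in $\Sigma$ is $\diag(3,-1)$, so $\Sigma$ is invertible and indefinite. Its Schur complement in the submatrix with rows $1C$ and columns $2C$ is $Z_2^{-1}Z_1^{-1}-Z_1^{-1}Z_2^{-1}$. This is zero for scalars and invertible for $Z_r=G_r$.\qed

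\end{document}
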